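# A Parameterized Trichotomy for Combinatorial Voter Control in Plurality Elections

Claude

*Autonomous unpublished manuscript*

**Abstract.** In combinatorial voter control, an agent adds or deletes at most $k$ bundles of voters to make a given candidate win (*constructive* control) or lose (*destructive* control). For the Plurality rule, all four variants are known to be $\mathsf W[2]$-hard with respect to $k$, and it has been asked whether they are $\mathsf W[2]$-complete. We classify them on every hereditary class of bundling graphs. Our hardness results for deleting voters assume that the class is also closed under adding isolated voters.

The classification depends on the VC-dimension and on the *star index*, the largest $t$ such that some $t$ bundles have $t$ private voters each. If the star index is bounded, then constructive control is in $\mathsf W[1]$, and it is fixed-parameter tractable when the bundles are also symmetric. If the star index is unbounded but the VC-dimension is bounded, as for disjoint bundles, then it is $\mathsf W[2]$-complete. In all other cases it is complete for a circuit class that contains $\mathsf W[3]$.

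Destructive control is in $\mathsf W[1]$ for bounded VC-dimension. Otherwise it is complete for $\widetilde{\mathsf W}[2]$, the second level of the majority-gate hierarchy of Fellows, Hermelin, Müller, and Rosamond. The underlying normal form also shows that Maximum Coverage and all Thiele rules with nonincreasing, nonconstant weights are $\widetilde{\mathsf W}[2]$-complete. Whether $\widetilde{\mathsf W}[2]=\mathsf W[2]$ remains open.

## 1 Introduction

Bartholdi, Tovey, and Trick [5] proposed computational hardness as a protection against an agent who changes the set of participants of an election. Against adding or deleting single voters, the Plurality rule has no such protection. Bulteau et al. [10] showed that this changes when voters come in *bundles*, so that recruiting one person also recruits, say, that person's friends. Kellerhals et al. [16] extended the model to deleting voters and to destructive goals, and proved all four variants $\mathsf W[2]$-hard for the number $k$ of chosen bundles.

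These works examine particular kinds of bundles, such as small, symmetric, or disjoint ones, one at a time. They leave open which features of the underlying social network make control hard, and how hard it becomes. Specifically, Kellerhals et al. ask whether constructive control by adding disjoint bundles is in $\mathsf W[1]$, and whether the general problems are $\mathsf W[2]$-complete.

We study these questions on all *hereditary* classes of networks, that is, all classes closed under removing voters. We identify two graph parameters that divide the classes into three groups. Assuming $\mathsf W[1]\ne\mathsf W[2]\ne\mathsf W[3]$, constructive control by adding voters is $\mathsf W[2]$-complete on exactly one of the groups. That group contains disjoint bundles, forests, and planar graphs, but not the class of all graphs. To locate the unrestricted problems, we prove a normal form for weft-two circuits with counting gates, which also applies to problems outside voter control. Table 1 lists the results.

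**Related Work.** Fellows et al. [12, 13] defined analogues of the W-hierarchy with majority gates and other symmetric gates, and proved that the first majority level equals $\mathsf W[1]$. We give complete problems for the second level. For Plurality control by adding candidates [17] and for Thiele rules [4, 22], parameterized hardness was known, and we obtain completeness.

Bringmann et al. [9] proved that Hitting Set is $\mathsf W[1]$-hard for VC-dimension two. De Berg et al. [7] placed geometric domination problems in $\mathsf W[1]$ by adding up precomputed counts. Our upper bounds follow this plan. They combine the degree reduction in Smolensky's proof of the Sauer–Shelah lemma [21] with the squaring trick of Abboud, Lewi, and Williams [1]. In a related direction, Lohrey [18] recently placed parameterized Subset Sum in $\mathsf W[2]$. Atminas [3] described the structure of graphs without star forests and related patterns, and our algorithm starts from a variant of one of his observations.

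**Paper Outline.** Section 2 fixes notation. Section 3 states the problems and results and gives the reduction behind the hardness side of the classification. Sections 4, 5, and 6 treat bounded star index, bounded VC-dimension, and unbounded VC-dimension. Section 7 lists open questions. The appendix contains the applications to other problems.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. The value $[\varphi]$ is $1$ if the statement $\varphi$ holds and $0$ otherwise. For a tuple $x$ and a set $T$ of coordinates, $x_T$ is the restriction of $x$ to $T$. The letter $f$ stands for a computable function that may change between occurrences.

**Elections.** An election consists of candidates and voters. A *$c$-voter* is a voter whose favorite candidate is $c$, and the *score* of $c$ is the number of $c$-voters. A candidate *beats* another if her score is strictly higher. She *wins* if nobody beats her and *loses* otherwise. The candidates other than a distinguished candidate $p$ are called *rivals*.

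**Combinatorial Bundling Functions.** A bundling function on a voter set $Y$ assigns to each $y\in Y$ a *bundle* $\kappa(y)\subseteq Y$ containing $y$. We put $\kappa(X)=\bigcup_{x\in X}\kappa(x)$. The function is *symmetric* if $y\in\kappa(x)$ implies $x\in\kappa(y)$, and *disjoint* if any two bundles are equal or disjoint.

**Bundling Graphs.** The bundling graph has vertex set $Y$ and an arc from each $x$ to every other voter in $\kappa(x)$. A class of such graphs is *hereditary* if it is closed under isomorphism and induced subgraphs.

For $x\in X\subseteq Y$, the *private voters* of $x$ in $X$ are those in $\kappa(x)\setminus\kappa(X\setminus\{x\})$. The **star index** is the largest $t$ for which there is a set $X$ of $t$ voters, each with at least $t$ private voters in $X$.

A set $X$ is *shattered* if for every $X'\subseteq X$ there is a voter $y$ with $\{x\in X: y\in\kappa(x)\}=X'$. The **VC-dimension** is the largest size of a shattered set. In the terminology of set systems, this is the dual VC-dimension of the bundles.

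Any $t$ members of a shattered set of size $2t$ have at least $2^t$ private voters each. Hence bounded star index implies bounded VC-dimension.

**Parameterized Complexity.** Hardness and completeness refer to parameterized many-one reductions. We use two facts about deciding whether a finite relational structure satisfies a first-order sentence, with the length of the sentence as parameter.

- **(F1)** For quantifier-free $\psi$, the problem is in $\mathsf W[1]$ for sentences $\exists x_1\dots\exists x_k\,\psi$, and in $\mathsf W[2]$ for sentences $\exists x_1\dots\exists x_k\forall z\,\psi$ [14, Chapter 7].
- **(F2)** On graphs with unary predicates, the problem is fixed-parameter tractable if the maximum degree is an additional parameter [20], [14, Chapter 12].

A *symmetric gate* is specified by listing the numbers of true inputs that it accepts. A *majority gate* accepts if more than half of its inputs are true. Parallel wires are allowed.

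A *$\delta$-circuit* has depth at most $\delta$, and each of its paths contains at most two *large* gates, meaning gates of fan-in greater than $\delta$. The class $\widetilde{\mathsf W}[2]$ of [13] consists of the problems that reduce, for some constant $\delta$, to the following problem with parameter $k$: does a given $\delta$-circuit of majority gates accept an assignment with exactly $k$ true variables?

We define $\wedge\widetilde{\mathsf W}[2]$ in the same way, except that the input is a list of such circuits, all of which must accept the same assignment.

## 3 Central Problem

We use the four problems of [16], always with parameter $k$.

> **Combinatorial Constructive Control by Adding (resp. Deleting) Voters** [C-Cons-Add (resp. C-Cons-Del)]
>
> **Input:** An election with voter set $V$, a candidate $p$, an integer $k\ge1$, and a bundling function $\kappa$ on a set $Y$ of unregistered voters (resp. on $Y=V$).
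>
> **Question:** Is there a set $X\subseteq Y$ with $|X|\le k$ such that $p$ wins after $\kappa(X)$ is added (resp. deleted)?

In C-Des-Add and C-Des-Del, the goal is that $p$ loses. A problem *on a class* $\mathcal G$ comes with the promise that the bundling graph belongs to $\mathcal G$. We do not assume that $\mathcal G$ is decidable. The input size is denoted by $|I|$.

**Our Contributions.** In Theorems 1 and 2, the class $\mathcal G$ is hereditary. For the hardness of the two deleting variants, it must also be closed under adding isolated voters.

**Theorem 1.** *On $\mathcal G$, the problems C-Cons-Add and C-Cons-Del are*

1. *in $\mathsf W[1]$ if $\mathcal G$ has bounded star index, and fixed-parameter tractable if in addition the bundles are symmetric;*
2. *$\mathsf W[2]$-complete if $\mathcal G$ has unbounded star index and bounded VC-dimension;*
3. *$\wedge\widetilde{\mathsf W}[2]$-complete, and hence $\mathsf W[3]$-hard, if $\mathcal G$ has unbounded VC-dimension.*

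**Theorem 2.** *On $\mathcal G$, the problems C-Des-Add and C-Des-Del are in $\mathsf W[1]$ if $\mathcal G$ has bounded VC-dimension, and $\widetilde{\mathsf W}[2]$-complete otherwise.*

**Table 1.** Plurality control on hereditary classes, parameterized by $k$. Hardness for deleting voters assumes closure under adding isolated voters.

| Class | Examples | Constructive | Destructive |
|---|---|---|---|
| bounded star index, symmetric | bounded degree, threshold graphs | FPT | FPT |
| bounded star index | bounded bundle size | in $\mathsf W[1]$ | in $\mathsf W[1]$ |
| unbounded star index, bounded VC-dimension | disjoint bundles, forests, planar graphs, interval graphs | $\mathsf W[2]$-complete | in $\mathsf W[1]$ |
| unbounded VC-dimension | bipartite graphs, split graphs, all graphs | $\wedge\widetilde{\mathsf W}[2]$-complete | $\widetilde{\mathsf W}[2]$-complete |

Both side conditions matter. Without symmetry, bundles of size three already give $\mathsf W[1]$-hardness [10, 16]. Complements of bipartite graphs have unbounded VC-dimension, yet C-Cons-Del is easy on them, because two bundles suffice to delete all voters.

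For the questions of [16], we conclude that C-Cons-Add with disjoint bundles is not in $\mathsf W[1]$ unless $\mathsf W[1]=\mathsf W[2]$. The unrestricted constructive variants are not in $\mathsf W[2]$ unless $\mathsf W[2]=\mathsf W[3]$. The unrestricted destructive variants are in $\mathsf W[2]$ if and only if $\widetilde{\mathsf W}[2]=\mathsf W[2]$.

The two circuit classes also capture several well-studied problems. Maximum Coverage is defined below, and the other problems are defined in the appendix.

**Theorem 3.** *Neither $\widetilde{\mathsf W}[2]$ nor $\wedge\widetilde{\mathsf W}[2]$ changes if arbitrary symmetric gates are allowed. Parameterized by solution size, the following problems are $\widetilde{\mathsf W}[2]$-complete:*

1. *Maximum Coverage and Partial Dominating Set;*
2. *all four control variants with two candidates, even for symmetric bundles;*
3. *the score problem of every Thiele rule with nonincreasing, nonconstant weights, including Proportional Approval Voting and approval-based Chamberlin–Courant.*

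*Plurality constructive control by adding candidates is $\wedge\widetilde{\mathsf W}[2]$-complete.*

**Relations between the problem variants.** We reach all four variants through two set problems.

> **Quota Cover (resp. Quota Packing)**
>
> **Input:** Sets $S_1,\dots,S_n$ with union $U$, a partition of $U$ into possibly empty classes $U_1,\dots,U_m$, quotas $q_1,\dots,q_m$, and $k\in[n]$.
>
> **Question:** Is there a set $J$ of $k$ indices such that $\bigcup_{j\in J}S_j$ contains at least (resp. at most) $q_i$ elements of each $U_i$?

**Maximum Coverage** is Quota Cover with $m=1$. After handling vacuous and unsatisfiable quotas, we may assume $0\le q_i\le|U_i|$, and $q_1\ge1$ for Maximum Coverage.

Given such an instance, put $P=k+1$ and create the following voters:

- a *leader* $\ell_j$ and $P$ *markers* for each $j\in[n]$;
- $P$ *followers* for each element of $U$;
- two groups of $\gamma$ *guards* each, where $\gamma$ is $k$ plus the total number of markers and followers.

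Markers and followers are called *active*. Let $F_j$ consist of the markers of $j$ and the followers of the elements of $S_j$. A bundling graph on all these voters is a **host** if it has two properties.

- **(H1)** The bundle of $\ell_j$ contains no guard, and its set of active voters is $F_j$.
- **(H2)** If a bundle contains neither guard group completely, then for some $j$ its set of active voters either equals $F_j$ or is a subset of $F_j$ with fewer than $P$ markers.

These conditions leave many arcs unspecified, which will allow us to find hosts inside arbitrary hereditary classes.

**Proposition 1.** *Given an instance together with a host $H$, one can reduce in polynomial time, without changing $k$, Quota Packing to C-Cons-Add, Quota Cover to C-Cons-Del, and Maximum Coverage to both destructive variants. The resulting bundling graph is $H$ for the adding variants, and $H$ plus isolated voters for the deleting variants.*

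*Proof.* Let $|H|$ be the number of voters in $H$, and put $M=3|H|$. The leaders vote for a dummy candidate $o$. The table gives the other votes and the initial scores. These scores are set up by registered voters in the adding variants, and by extra isolated voters in the deleting variants.

| Variant | Followers of $U_i$ | Markers | Guards | Initial scores |
|---|---|---|---|---|
| C-Cons-Add | $g_i$ | $p$ | $z$ | $p$: $M$; $z$: $M+kP$; $g_i$: $M+kP-Pq_i$ |
| C-Cons-Del | $g_i$ | $o$ | $p$ | $p$: $M$; $z$: $M$; $g_i$: $M+Pq_i$ |
| C-Des-Add | $g_1$ | $o$ | $p$ | $p$: $M+Pq_1-1$; $g_1$: $M$ |
| C-Des-Del | $p$ | $o$ | $g_1$ | $p$: $M+Pq_1-1$; $g_1$: $M$ |

The dummy never has more than $|H|$ points, and $p$ always keeps at least $M-|H|-k\ge|H|$. So the dummy can be ignored. If $J$ solves the set problem, then $\{\ell_j:j\in J\}$ solves the control problem by (H1).

Conversely, let $X$ solve the control problem. No chosen bundle contains a whole guard group. Otherwise, by the choice of $\gamma$, candidate $z$ would beat $p$ in the constructive variants, and $g_1$ would fail to beat $p$ in the destructive ones. Thus (H2) applies to every bundle chosen in $H$.

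In C-Cons-Add, $p$ needs $kP$ markers to catch up with $z$. Each bundle supplies at most $P$. Hence the active voters of the chosen bundles are $F_j$ for $k$ distinct indices $j$. Now $p$ has exactly $M+kP$ points, and comparison with $g_i$ shows that at most $q_i$ elements of $U_i$ are covered.

In the other three variants, choose $k$ indices whose sets $F_j$ contain all active voters of $\kappa(X)$. Suppose the corresponding sets $S_j$ cover $c_i$ elements of $U_i$. The score difference between $p$ and $g_i$ moves in the agent's favor by at most $Pc_i+k$, where $k$ accounts for isolated voters. It has to move by at least $Pq_i$. As $k<P$, we get $c_i\ge q_i$. ∎

## 4 Controlling Voters with Bounded Star Index

For bounded star index, a constant number of the chosen bundles account for all but a few of the affected voters. We first show that the number of candidates can be reduced when only few voters remain to be chosen.

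Call a subset of $Y$ *successful* if adding (resp. deleting) exactly these voters achieves the agent's goal. Fix $B\subseteq Y$ and $s\ge1$. A *labeling* gives each voter in $Y\setminus B$ one of at most $f(s)$ labels, and gives each label an interval in $\{0,\dots,s\}$. A set $Q\subseteq Y\setminus B$ *obeys* the labeling if, for every label, the number of voters of $Q$ with that label lies in its interval.

**Lemma 1.** *For each of the four variants, a list of labelings with the following properties can be computed in $f(s)|I|^{O(1)}$ time. If $Q$ obeys one of them, then $B\cup Q$ is successful. If $B\cup Q$ is successful and $|Q|\le s$, then $Q$ obeys one of them.*

*Proof.* For destructive control, try every rival $c$ and all $a,j\le s$ such that $c$ beats $p$ when $Q$ has $a$ $p$-voters and $j$ $c$-voters. Use one label for the $p$-voters, one for the $c$-voters, and one for the rest. Their intervals are $\{a\}$, $\{j\}$, and $\{0,\dots,s\}$.

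For constructive control, try every number $a\le s$ of $p$-voters in $Q$. For a rival $c$, let $I_c$ be the interval of those $j\le s$ for which $c$ does not beat $p$ when $Q$ has $j$ $c$-voters. Call $c$ *special* if $0\notin I_c$. Each special rival needs a voter in $Q$, so we discard $a$ if there are more than $s$ special rivals.

Compute a family of maps $h$ from the rivals to $[s]$ such that every set of at most $s$ rivals is mapped injectively by some $h$. This takes $f(s)|I|^{O(1)}$ time [2]. Each $h$ yields one labeling:

- Candidate $p$ gets a label of her own, with interval $\{a\}$.
- Each special rival $c$ gets a label of her own, with interval $I_c$.
- Every other rival $c$ gets the label $(h(c),I_c)$, with interval $I_c$.

Voters inherit the label of their favorite candidate.

A label shared by several rivals has an interval starting at $0$. If their total count lies in this interval, so does each individual count. This proves the first property.

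For the second property, take the correct $a$ and a map $h$ that is injective on the rivals with a voter in $Q$. For each label, the voters of $Q$ carrying it then support the same candidate, and $Q$ obeys the labeling. ∎

**Theorem 4.** *For every fixed $t$, all four variants are in $\mathsf W[1]$ on bundling graphs of star index less than $t$. If the bundles are also symmetric, they can be solved in $f(k,t)\,|I|^{t+O(1)}$ time.*

*Proof.* Every set $X$ of at least $t$ voters has a member with fewer than $t$ private voters. Removing this member shrinks $\kappa(X)$ by fewer than $t$ voters. By repeating this, every $X$ with $|X|\le k$ has a subset $Z$ with
$$|Z|<t\qquad\text{and}\qquad|\kappa(X)\setminus\kappa(Z)|\le s:=kt.$$
Compare [3, Observation 4.2].

Enumerate all $Z\subseteq Y$ with $|Z|\le\min(k,t-1)$. Put $B=\kappa(Z)$ and $A_v=\kappa(v)\setminus B$, and call $v$ *small* if $|A_v|\le s$. The input is a yes-instance if and only if the following holds for some $Z$ and some labeling from Lemma 1:

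$(*)$ There are at most $k-|Z|$ small voters $v$ such that the union of their sets $A_v$ obeys the labeling.

For membership in $\mathsf W[1]$, take a structure with predicates for the labels, for "$|A_v|=j$", and for "$u$ is the $j$-th member of $A_v$", where $j\le s$. Then $(*)$ is expressed by an existential sentence of length $f(k,t)$, which quantifies the chosen voters and all members of their sets. By (F1), each such question reduces to Clique. Equalize the clique sizes by adding universal vertices, and take the disjoint union over all $Z$ and all labelings.

Now let $\kappa$ be symmetric. Call $u\notin B$ *heavy* if $u\in A_v$ for at least $t$ small voters $v$. We claim that there are fewer than $t(2ts+1)$ heavy voters.

For each heavy $u$, fix a set $N_u$ of $t$ such small voters. Draw an arc from $u$ to every other heavy voter in $\bigcup_{v\in N_u}A_v$. This auxiliary digraph has out-degree at most $ts$, so its underlying graph is $(2ts+1)$-colorable. If the claim fails, it has an independent set $X$ of size $t$. For $u\in X$ and $v\in N_u$, we then have $\kappa(v)\cap X=\{u\}$. By symmetry, $v$ is a private voter of $u$ in $X$. So the star index is at least $t$, a contradiction.

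Form the bipartite graph that joins a copy of each small voter $v$ to the non-heavy members of $A_v$. Its maximum degree is at most $s$. Add unary predicates for the two sides and for the labels. For each heavy $u$, add one more predicate marking the voters $v$ with $u\in A_v$. On this graph, $(*)$ is expressed by a first-order sentence of length $f(k,t)$, and (F2) applies. ∎

Lemma 1 also gives the tractability result anticipated in the conclusion of [16], without the number of candidates as a parameter.

**Corollary 1.** *All four variants are fixed-parameter tractable for the combined parameter consisting of $k$, the maximum bundle size $b$, and the treewidth of the bundling graph.*

*Proof.* Use Lemma 1 with $B=\emptyset$ and $s=kb$. The existence of at most $k$ bundles whose union obeys a labeling is expressed by a first-order sentence of length $f(k,b)$. Courcelle's theorem [11] applies. ∎

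## 5 Controlling Voters with Bounded VC-Dimension

The sentences in (F1) cannot count voters or add numbers. The next two lemmas remove these obstacles in turn.

Let the VC-dimension be at most $d\ge1$, and represent a nonempty solution by a tuple $x\in Y^k$, with repetitions allowed. A *scheme* $\pi$ assigns a subset $\pi(T)\subseteq T$ to each $(d+1)$-element set $T\subseteq[k]$. The tuple $x$ *fits* $\pi$ if, for every such $T$, no voter $y$ satisfies
$$\{l\in T:y\in\kappa(x_l)\}=\pi(T).$$
There are at most $f(k)$ schemes, and every tuple fits at least one.

**Lemma 2.** *From a scheme $\pi$ one can compute integers $\alpha_T$, for $T\subseteq[k]$ with $|T|\le d$, such that for every $x$ fitting $\pi$ and every $y\in Y$,*
$$\Big[y\in\bigcup_{l\in[k]}\kappa(x_l)\Big]=\sum_{|T|\le d}\alpha_T\prod_{l\in T}[y\in\kappa(x_l)].$$

*Proof.* Write $b_l=[y\in\kappa(x_l)]$. The left-hand side equals $1-\prod_l(1-b_l)$. For $|T|=d+1$, fitting $\pi$ gives
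$$\prod_{l\in\pi(T)}b_l\prod_{l\in T\setminus\pi(T)}(1-b_l)=0.$$
The leading coefficient here is $\pm1$. So this identity expresses $\prod_{l\in T}b_l$ as an integer combination of products over proper subsets of $T$. Apply these identities repeatedly to eliminate all monomials of degree above $d$. The computation depends only on $\pi$. ∎

A *$\rho$-local test* on tuples is a conjunction of conditions, each depending on at most $\rho$ coordinates and given by a table. The following lemma is a form of the squaring trick of [1].

**Lemma 3.** *Let $\rho$ be a constant, let $x$ range over $D^k$, and let*
$$z(x)=\sum_{T\subseteq[k],\ |T|\le\rho}z_T(x_T),$$
*where the $z_T$ are integer tables with absolute values at most $N\ge1$. In $f(k)(N|D|)^{O(1)}$ time one can compute at most $f(k)N^2$ tests, each $2\rho$-local and each carrying an integer value. Every $x$ passes exactly one of these tests, and its value is $z(x)$.*

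*Proof.* Number the summands $z_1,\dots,z_L$, where $L\le2^k$. Put $r=2(L+1)^2$ and $\beta=\lceil(2N+1)^{1/r}\rceil$. Let $u_a\in\{0,\dots,\beta-1\}^r$ be the vector of base-$\beta$ digits of $z_a+N$.

Create one test for each vector $u_0\in\{-L\beta,\dots,0\}^r$ and each integer matrix $(G_{ab})_{0\le a,b\le L}$ whose entries sum to $0$ and have absolute value at most $rL^2\beta^2$. The test requires
$$\langle u_a,u_b\rangle=G_{ab}\qquad\text{for all }0\le a,b\le L.$$
Each condition involves at most two summands, so the test is $2\rho$-local.

If $x$ passes the test, then $\|u_0+\dots+u_L\|^2=\sum_{a,b}G_{ab}=0$. Thus $x$ passes exactly one test, namely the one with $u_0=-(u_1+\dots+u_L)$ and with the actual inner products. This test determines the value
$$z(x)=-LN-\sum_{j=0}^{r-1}u_0[j]\,\beta^j.$$
The number of tests is at most $f(k)\,\beta^r\beta^{2(L+1)^2}=f(k)\beta^{2r}$, and $\beta^r\le2^r(2N+1)$. ∎

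**Theorem 5.** *On bundling graphs of bounded VC-dimension, both constructive variants are in $\mathsf W[2]$ and both destructive variants are in $\mathsf W[1]$.*

*Proof.* Check the empty solution directly. For a rival $c$, give each $c$-voter weight $1$, each $p$-voter weight $-1$, and all other voters weight $0$. Whether $c$ beats $p$ in the end is determined by the total weight of the affected voters.

For each scheme $\pi$ and each rival $c$, let $z_T(x_T)$ be $\alpha_T$ times the weight of $\bigcap_{l\in T}\kappa(x_l)$, where the empty intersection is $Y$. These tables have at most $|Y|^d$ entries, each bounded in absolute value by $f(k)|Y|$. By Lemma 2, their sum is the weight of the affected voters whenever $x$ fits $\pi$.

Apply Lemma 3 to this sum. For each resulting test whose value means that $c$ beats $p$, create an *alarm*: the conjunction of this test with the condition that $x$ fits $\pi$. Since $d+1\le2d$, alarms are $2d$-local tests. There are $f(k)|I|^{O(1)}$ alarms. As every tuple fits some scheme, $p$ loses after the action $x$ if and only if $x$ passes some alarm.

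Build a structure whose elements are the voters in $Y$ and the alarms. For each $T\subseteq[k]$ with $|T|\le2d$, let $R_T(a,x_T)$ state that $a$ is an alarm and that $x_T$ satisfies its conditions on the coordinate set $T$. This takes $f(k)|I|^{O(d)}$ time. Constructive control asks whether
$$\exists x_1\dots\exists x_k\,\forall a\ \Big(\bigwedge_l Y(x_l)\ \wedge\ \neg\bigwedge_T R_T(a,x_T)\Big).$$
For destructive control, replace $\forall a$ by $\exists a$ and drop the negation. Both claims follow from (F1). ∎

Next we prove the matching lower bound for constructive control.

**Theorem 6.** *Let $\mathcal G$ be hereditary with unbounded star index. Then C-Cons-Add is $\mathsf W[2]$-hard on $\mathcal G$. So is C-Cons-Del if $\mathcal G$ is closed under adding isolated voters.*

*Proof.* Both quota problems are $\mathsf W[2]$-hard for pairwise disjoint sets. To see this, take a Set Cover instance $T_1,\dots,T_n\subseteq[m]$ with $k\le n$.

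- For Quota Cover, put $S_j=\{(i,j):i\in T_j\}$ and $q_i=1$.
- For Quota Packing, put $S_j=\{(i,j):i\in[m]\setminus T_j\}$ and $q_i=k-1$.

In both cases, $U_i$ consists of the pairs with first entry $i$, and its quota is met exactly when $i$ is covered. By Proposition 1, it remains to construct hosts in $\mathcal G$ for pairwise disjoint sets.

For every $t$, some graph in $\mathcal G$ contains distinct voters $y_{i,j}$, with rows $i\in[t]$ and columns $j\in\{0,\dots,t\}$, such that
$$y_{i,j}\in\kappa(y_{h,0})\iff h=i\qquad\text{for all }j\ge1.$$
Indeed, take a set witnessing star index at least $t+1$, and choose for each of $t$ members $t$ private voters other than itself.

Color each choice of rows $i<i'$ and nonzero columns $j<j'$ by the digraph induced on the six positions $\{i,i'\}\times\{0,j,j'\}$. By the product Ramsey theorem [15], for every $s$ and all sufficiently large $t$, this coloring is constant on some $s$ rows and $s$ nonzero columns. One color occurs in this way for infinitely many $s$, and hence for all $s\ge2$.

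Fix that color. Any two positions of the subarray, including column $0$, lie in one of the six-position configurations. So the color determines the entire induced graph $G_s\in\mathcal G$, which can therefore be constructed in time polynomial in $s$.

Let $s$ be the number of voters of the desired host. We place them in $G_s$ as follows.

- The guard groups go into rows $1$ and $n+2$.
- The set $F_j$ goes into row $j+1$, with one marker first and one marker last.
- The leader $\ell_j$ takes column $0$ of row $j+1$.

The non-leaders receive distinct nonzero columns, with smaller columns for earlier rows. Delete all unused positions. The resulting graph belongs to $\mathcal G$ and satisfies (H1).

For (H2), consider the bundle of a non-leader $y$. If it contains an active voter from a later row, then it contains all non-leaders of all later rows, and hence a guard group. The same holds for earlier rows. Otherwise, its active voters lie in the row of $y$. If there are any, then $y\in F_j$ for some $j$, and they form one of four intervals: $\{y\}$, the prefix ending at $y$, the suffix starting at $y$, or all of $F_j$. Such an interval contains all markers of $j$ only if it equals $F_j$. ∎

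## 6 Controlling Voters with Unbounded VC-Dimension

We first show that unbounded VC-dimension provides hosts for all instances. For undirected graphs, this follows from the known fact that such a hereditary class contains all bipartite graphs, all their complements, or all split graphs; see [8].

For directed graphs we use the following case of the Nešetřil–Rödl theorem [19]. For every finite linearly ordered relational structure $\mathcal A$ and every number of colors, there is such a structure $\mathcal B$ with this property: every coloring of the two-element subsets of $\mathcal B$ admits an induced copy of $\mathcal A$ in which isomorphic pairs have the same color.

**Lemma 4.** *If $\mathcal G$ is hereditary with unbounded VC-dimension, then a host in $\mathcal G$ can be constructed in polynomial time for every quota instance.*

*Proof.* A graph *realizes* a $0/1$ matrix if it has distinct voters for all rows and columns, such that a column voter lies in the bundle of a row voter exactly when the corresponding entry is $1$.

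Every $a\times b$ matrix is realized in $\mathcal G$. Indeed, take the row voters from a shattered set of size $2a+b$. Each possible column is then represented by at least $2^{a+b}\ge a+b$ voters, so distinct representatives can be chosen.

View a matrix as an ordered structure $\mathcal A$, with rows before columns, a unary relation marking the rows, and a binary relation marking the $1$-entries. Take $\mathcal B$ as above for four colors. Realize the matrix that $\mathcal B$ induces between its marked and unmarked elements, and color each pair by the arcs between its two voters. We obtain a realization of the original matrix in which

- the arcs between two row voters depend only on their order;
- the arcs between two column voters depend only on their order;
- the arcs between a row voter and a column voter depend only on the entry.

There are finitely many rules of this kind. One of them yields a graph in $\mathcal G$ for every matrix. Otherwise, take a counterexample for each rule, and a matrix containing all of these as submatrices. By heredity, no rule would work for that matrix. Fix a rule that always works.

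Use the leaders as rows. As columns, use the first guard group, the active voters, and the second guard group, in this order. Let row $j$ be the characteristic vector of $F_j$. Then (H1) holds.

If the bundle of a non-leader $y$ contains an active voter other than $y$, then it contains all later or all earlier columns, including a whole guard group. Otherwise, it contains at most one active voter. As $P\ge2$ and every active voter lies in some $F_j$, (H2) holds. ∎

The next theorem is the normal form. It shows that coverage quotas simulate two layers of arbitrary symmetric gates.

**Theorem 7.** *Fix $\delta$. Deciding whether given $\delta$-circuits $\Gamma_1,\dots,\Gamma_m$ with symmetric gates accept a common assignment with exactly $k$ true variables reduces to Quota Cover and to Quota Packing. For $m=1$, it reduces to Maximum Coverage.*

*Proof.* Let $N$ be the input size. Represent an assignment to the variables $v_1,\dots,v_n$ by a tuple $x\in[n]^k$ with distinct entries. Constants in $O(\cdot)$ depend only on $\delta$.

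A *short sum* is an expression
$$\sum_j\pm[x\text{ passes }\tau_j]$$
with $f(k)N^{O(1)}$ terms, where the $\tau_j$ are $O(1)$-local tests. A sum of $f(k)N^{O(1)}$ short sums is short. So is a product of constantly many, because a conjunction of $\rho$-local tests is $\rho$-local. All short sums below are constructed in $f(k)N^{O(1)}$ time.

*Step 1: Counting true inputs.* Starting at a node, follow wires backwards until reaching variables or large gates. Call these the *sources* of the node. A variable or large gate is its own source. Each node has at most $\Delta=\delta^\delta$ sources, so its value is an integer polynomial of constant size in their values. The variable $v_j$ has value $\sum_l[x_l=j]$.

Consider a large gate with no other large gate below it. The sources of its inputs are variables. After substitution, its number of true inputs has the form
$$\sum_{|T|\le\Delta}z_T(x_T)\qquad\text{with }|z_T|\le f(k)N.$$
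By Lemma 3, the value of the gate is the sum of the indicators of those tests whose values it accepts. This is a short sum.

For an arbitrary large gate, the sources of its inputs are variables or gates of the kind just treated. Hence the number of true inputs of every large gate is a short sum.

*Step 2: From circuits to inequalities.* Each source of the output of $\Gamma_i$ is determined by a short sum with values in $\{0,\dots,N\}$. As in [6], combine these values as the digits of one number $\xi_i(x)$ in base $N+1$. This is again a short sum. We can compute a set $A_i\subseteq A:=\{0,\dots,(N+1)^\Delta\}$ such that $\Gamma_i$ accepts exactly when $\xi_i(x)\in A_i$. The largest member of $A$ is never attained, and we leave it out of $A_i$.

For $m>1$, require
$$(\xi_i(x)-a)^2-1\ge0\qquad\text{for all }i\in[m]\text{ and }a\in A\setminus A_i.$$
For $m=1$, reject if $A_1$ is empty. Otherwise, add a coordinate $x_0$ ranging over $A_1$ and require the single inequality
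$$-(\xi_1(x)-x_0)^2\ge0.$$
Since $x_0=\sum_{a\in A_1}a\,[x_0=a]$, all left-hand sides are short sums.

*Step 3: From local tests to boxes.* Let all tests that occur be $\rho$-local, where $\rho\ge1$. For each nonempty set $T$ of at most $\rho$ coordinates, create a *slot* whose domain consists of the possible values of $x_T$. There are $K\le f(k)$ slots, and their domains $D_1,\dots,D_K$ have polynomial size. A *box* is a set $B_1\times\dots\times B_K$ with $B_h\subseteq D_h$. Every test now becomes a box.

Call a point $y\in D_1\times\dots\times D_K$ *faithful* if it lists the restrictions of a single tuple $x$ whose entries $x_1,\dots,x_k$ are distinct. A point is unfaithful exactly when two slots disagree on a coordinate, or when the slots of two singletons in $[k]$ have equal values. Thus the unfaithful points form a union of $f(k)N^{O(1)}$ boxes. Let $E$ be the sum of their indicators.

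Replace each inequality $\sigma\ge0$ having $\lambda$ terms by
$$\sigma-(\lambda+1)E\ge0.$$
Unfaithful points violate the new inequality, and nothing changes for faithful points. It remains to find a point satisfying a system of inequalities between signed sums of box indicators.

*Step 4: From boxes to quotas.* The complement of a box is a disjoint union of $K$ boxes, according to the first slot at which a point leaves it. So we can reverse the sign of any term, at the cost of replacing it by $K$ terms and changing the constant.

Making all signs negative turns the $i$-th inequality into an upper bound on the number of boxes in a list $U_i$ that contain $y$. Making all signs positive gives a lower bound instead. Treat all list entries as distinct elements.

For each slot $h$ and value $a\in D_h$, let $S_{h,a}$ be the set of listed boxes whose $h$-th factor omits $a$. The sets $S_{1,y_1},\dots,S_{K,y_K}$ cover exactly the listed boxes that do not contain $y$. Thus the inequalities become lower quotas on the covered elements in the first version, and upper quotas in the second. Elements lying in no set can now be dropped.

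*Step 5: One set per slot.* Ask for $K$ sets.

For Quota Packing, add for each slot a new class with quota $1$, which has one private element for each set of that slot. This forces exactly one set per slot.

For Quota Cover, raise negative quotas to $0$, and let $M$ exceed the number of elements so far. For each slot, add $M$ new elements to $U_1$ and put them into all sets of that slot. Increase $q_1$ by $KM$. A selection that misses a slot covers fewer than $KM$ elements. So again exactly one set per slot is chosen, and then the original quotas apply.

For $m=1$, there is only one inequality, and the Quota Cover instance has a single class. ∎

For the converse direction, majority gates alone suffice.

**Lemma 5.** *Maximum Coverage is in $\widetilde{\mathsf W}[2]$, and Quota Cover is in $\wedge\widetilde{\mathsf W}[2]$.*

*Proof.* Take one variable per set, a variable $v^*$, and $2k+2$ spare variables. Ask for $k+1$ true variables. The majority gate $\bot$ over the spare variables is then always false.

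For an element lying in $r$ sets, take the majority of their variables and $r-1$ wires from $v^*$. For each class with $q_i\ge1$, take the majority of its $|U_i|$ element gates, $|U_i|-q_i$ wires from $v^*$, and $q_i-1$ wires from $\bot$. The output of $\Gamma_i$ is the two-input majority of this gate and $v^*$.

Acceptance forces $v^*$ to be true. In that case, the element gates report coverage and the class gates check the quotas. At most $k$ sets are selected, and a smaller selection can be padded. ∎

By Theorem 7 and Lemma 5, neither circuit class grows when arbitrary symmetric gates are allowed. Moreover, Maximum Coverage is $\widetilde{\mathsf W}[2]$-complete, and both quota problems are $\wedge\widetilde{\mathsf W}[2]$-hard. Weighted satisfiability of conjunctions of DNF formulas is $\mathsf W[3]$-complete [14], so $\mathsf W[3]\subseteq\wedge\widetilde{\mathsf W}[2]$.

**Lemma 6.** *Both constructive variants are in $\wedge\widetilde{\mathsf W}[2]$, and in $\widetilde{\mathsf W}[2]$ if there are two candidates. Both destructive variants are in $\widetilde{\mathsf W}[2]$.*

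*Proof.* We may use symmetric gates. Take one variable for each voter in $Y$, and $k$ spare variables to allow smaller solutions. For each voter $v$, let $e_v$ state that $v$ takes part in the final election. This is a constant, a disjunction of variables, or the negation of such a disjunction.

A rival $c$ beats $p$ exactly when
$$\sum_{v\text{ a }c\text{-voter}}e_v+\sum_{v\text{ a }p\text{-voter}}\neg e_v$$
exceeds the total number of $p$-voters. One further symmetric gate checks this condition or its negation. For constructive control, this gives one circuit per rival.

For destructive control, add a variable $r_c$ for each rival and ask for $k+1$ true variables. One gate checks that exactly one $r_c$ is true. Another makes the comparison above, with the first sum replaced by the sum of $e_v\wedge r_c$ over all rivals $c$ and all $c$-voters $v$. The output is the conjunction of these two gates. ∎

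*Proof of Theorems 1 and 2.* Theorem 1(1) follows from Theorem 4. Theorem 1(2) and the first half of Theorem 2 follow from Theorems 5 and 6. For unbounded VC-dimension, Lemma 6 gives membership. Hardness follows by composing Theorem 7, Lemma 4, and Proposition 1. ∎

The remaining parts of Theorem 3 are proved in the appendix.

## 7 Conclusion

On hereditary classes, the star index and the VC-dimension locate combinatorial voter control relative to $\mathsf W[2]$, subject to the closure condition for deleting voters. They also sharpen the observation of Kellerhals et al. that destructive control tends to be easier. On every class with unbounded star index and bounded VC-dimension, making a candidate lose by adding voters is in $\mathsf W[1]$, whereas making her win is $\mathsf W[2]$-complete.

Three questions remain. First, is $\widetilde{\mathsf W}[2]=\mathsf W[2]$? By Theorem 3, this is equivalent to asking whether Maximum Coverage reduces to Set Cover. Second, the entries "in $\mathsf W[1]$" of Table 1 cover both tractable and $\mathsf W[1]$-complete cases, and we have not determined the boundary between them. Third, it would be interesting to have a corresponding classification for the Condorcet rule, to which the proof of Lemma 1 does not carry over.

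## Appendix: Remaining Parts of Theorem 3

### A.1 Partial Domination and Two Candidates

Partial Dominating Set asks whether the closed neighborhoods of at most $k$ vertices cover at least $\tau$ vertices. It is a special case of Maximum Coverage.

For hardness, take a Maximum Coverage instance with $n$ sets and put $L=n+k+1$. Create one vertex per set and $L$ vertices per element, with edges expressing membership. Suppose that at most $k$ vertices are chosen, and that the sets among them cover $c$ elements. Then between $Lc$ and $Lc+n+k$ vertices are dominated. So the target $\tau=Lq_1$ gives an equivalent instance.

Now use this graph, with $\nu$ vertices, as a symmetric bundling graph for two candidates $p$ and $g$.

| Variant | The vertices vote for | Further voters |
|---|---|---|
| C-Cons-Add | $p$ | $\tau$ registered $g$-voters |
| C-Des-Add | $g$ | $\tau-1$ registered $p$-voters |
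| C-Cons-Del | $g$ | $\nu-\tau$ isolated $p$-voters |
| C-Des-Del | $p$ | $\nu-\tau+1$ isolated $g$-voters |

Deleting the further voters never helps. In each case, the agent succeeds exactly when at most $k$ bundles cover at least $\tau$ vertices. Membership follows from Lemma 6. ∎

### A.2 Thiele Rules

Fix a computable, nonconstant sequence of rationals $w_1\ge w_2\ge\dots\ge0$, and put $s(j)=w_1+\dots+w_j$. A voter who approves $j$ members of a committee contributes $s(j)$ to its score. The *score problem* asks whether some committee of size $k$ reaches a given score.

For membership, take for each voter and each $j\in[k]$ a gate stating that at least $j$ approved candidates are chosen. Let $D$ be a common denominator of $w_1,\dots,w_k$. Connect each such gate to a final threshold gate by $Dw_j$ wires.

For hardness, we use the proof of Theorem 7 with $m=1$. By its Steps 1–4, it is $\widetilde{\mathsf W}[2]$-hard, with parameter $K$, to decide whether a point $y\in D_1\times\dots\times D_K$ lies in at least $q\ge0$ boxes of a given list.

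The function $s$ is not linear and satisfies $0\le s(j)\le jw_1$, so it is not a polynomial. We can therefore compute from $K$ an integer $j\ge0$ for which the $K$-th finite difference
$$\eta=\sum_{i=0}^K(-1)^{K-i}\binom Ki\,s(j+i)$$
is nonzero. Also fix $r$ with $w_r>w_{r+1}$.

Create one candidate for each slot and each value in its domain, together with $e=\max(j,r-1)$ dummies. The committee size is $K+e$. Call a committee *regular* if it contains all dummies and one candidate per slot. Regular committees correspond to points $y$.

For a listed box $B_1\times\dots\times B_K$, put $b_h=[y_h\in B_h]$. Then
$$|\eta|\prod_{h=1}^Kb_h=\operatorname{sgn}(\eta)\sum_{T\subseteq[K]}(-1)^{K-|T|}\,s\Big(j+\sum_{h\in T}b_h\Big),$$
because the terms cancel in pairs whenever some $b_h$ is zero.

Up to sign, the term for $T$ is the contribution of a voter who approves $j$ fixed dummies and the candidates in $B_h$ for $h\in T$. For a positive term, create this voter. For a negative term, consider the $2^{|T|}$ voters obtained by complementing any subset of these factors. Their total contribution does not depend on $y$. So the $2^{|T|}-1$ voters other than the original one simulate the negative term, up to a known nonnegative constant.

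Doing this for all boxes gives an election in which the score of a regular committee is a known constant plus $|\eta|$ times the number of boxes containing $y$.

It remains to enforce regularity. For each slot, add $M_1$ voters who approve all candidates of that slot and $r-1$ fixed dummies. Consider a committee with all dummies and $n_h$ candidates from slot $h$. The new voters contribute $M_1\sum_h s(r-1+n_h)$, where $\sum_hn_h=K$. Moving one unit from some $n_h\ge2$ to some $n_{h'}=0$ gains at least $M_1(w_r-w_{r+1})$. Choose $M_1$ so that this gain exceeds the largest possible total contribution of the earlier voters.

Finally, for each dummy, add $M_2$ voters who approve only that dummy. Choose $M_2$ so that $M_2w_1$ exceeds the largest possible total contribution of all voters created before.

Both $M_1$ and $M_2$ are at most $f(K)$ times a polynomial in the input size. Set the target to the score that a regular committee would have if its point lay in exactly $q$ boxes. No irregular committee reaches it, and a regular one does so exactly when its point lies in at least $q$ boxes. ∎

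### A.3 Control by Adding Candidates

In this problem from [5], voters rank all candidates and vote for their highest-ranked participating candidate. The agent may add at most $k$ unregistered candidates in order to make $p$ win.

For membership, take one variable per unregistered candidate and $k$ spare variables. The event that a given voter votes for a given candidate is a constant or a conjunction of literals. One threshold gate per rival compares her score with that of $p$, as in Lemma 6.

For hardness, take a Quota Cover instance. The registered candidates are $p,g_1,\dots,g_m$, and each set is an unregistered candidate. For each $u\in U_i$, create a voter who ranks the sets containing $u$ first and $g_i$ next. Add $|U|$ voters who rank $p$ first. For each $i$, add $|U|-|U_i|+q_i$ voters who rank $g_i$ first.

Candidate $p$ always has $|U|$ points, and no added candidate can have more. If the added sets cover $c_i$ elements of $U_i$, then $g_i$ has $|U|+q_i-c_i$ points. Hence $p$ wins exactly when all quotas are met. ∎
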